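# A Tight Factor-Two Guarantee for Dual-Phase Multicarrier Relaying With Direct Link

Claude

*Autonomous unpublished manuscript*

*Abstract*—We determine how much any linear scheme can improve the rate of the dual-phase relay scheme of Ma, Liu and Hua. The setting is a single-antenna Gaussian multicarrier relay system with a direct link, two phases of equal length, known channel gains, and separate source and relay power budgets. The dual-phase scheme repeats each symbol and pairs the subcarriers by sorting the two relay links. We show that, with optimal power allocation and time sharing across frames, it achieves at least half the rate of every two-phase linear scheme, whatever the source covariance, relay matrix and block length. Without time sharing, the guarantee drops by at most half a nat per frame, regardless of the number of subcarriers. The factor two is best possible. It also cannot be reduced by any deterministic pairing rule that ignores the budgets, or that sorts the subcarriers by their own gains. If the source is silent in the relay phase, the worst-case factor for time-shared sorted pairing is exactly three.

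*Index Terms*—Amplify-and-forward, direct link, linear relaying, multicarrier relay system, subcarrier pairing, worst-case analysis.

## I. INTRODUCTION

A multicarrier relay system is much easier to design when each symbol occupies one subcarrier per phase. Ma, Liu and Hua [1] proposed such a scheme for three nodes with a direct link. In the *source phase*, the source sends each symbol to the relay and the destination. In the *relay phase*, the relay forwards its observation on a paired subcarrier, and the source repeats the symbol coherently. Since optimizing the pairing is costly, [1] pairs the $j$th strongest source-relay subcarrier with the $j$th strongest relay-destination subcarrier, on the evidence of simulations. We call this *sorted pairing*.

Without a direct link, these simplifications cost nothing. Sorted pairing is then optimal for all power budgets, which is the separation principle of Hajiaghayi, Dong and Liang [2]. General source and relay matrices give no higher rate [3], [4].

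With a direct link, Dong, Hajiaghayi and Liang [5] showed that a sorted permutation is the best unitary relay matrix, when the relay gain and source powers are fixed and the source is silent in the relay phase. New symbols in the relay phase were considered in [6], linear relaying over long blocks in [7], and matrix optimization with a direct link in [8], [9]. To our knowledge, the worst-case loss of the scheme in [1] has not been determined, either against general linear relaying or against the best pairing.

In this paper, we show that both losses are a factor of two, the first up to time sharing. Repetition alone is well known to cost a factor of two at high SNR. We show that sorted pairing alone can also cost a factor of two, at high and at low SNR. The main result is that these losses do not compound, with each other or with the loss from not mixing subcarriers. The proof has to overcome two difficulties.

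- **Three Resources per Pair:** A general scheme can use the relay path and the direct link in each phase for three separate streams. Bounding them one at a time gives a factor of three. We show that a weak pair cannot have three profitable resources, and that a strong pair can be removed at a cost of two dimensions.
- **No Diagonal Structure:** The relay matrix need not commute with the channel matrices, so the diagonalization in [3], [4] does not apply. We instead count the singular values of the end-to-end channel above each level.

Section II formulates the problem. Section III studies a single pair, and Section IV bounds a general linear relay. Section V gives the guarantees and the matching lower bounds. Section VI discusses implementation and gives two further examples.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

There are $N$ subcarriers. Each has a *gain triple* of positive power gains, for the source-destination, source-relay and relay-destination links in that order. All noises are independent, circularly symmetric Gaussian and of unit variance. A *frame* consists of two phases of equal length. The source and relay budgets per frame are $P_s,P_r>0$. Rates are in nats per frame; division by $2N\ln 2$ gives the unit used in [1].

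A pairing $\pi$ is a bijection from source-phase subcarriers to relay-phase subcarriers. Each pair has four gains:

- the direct gain $a$ and source-relay gain $b$ of its source-phase subcarrier;
- the relay-destination gain $c$ and direct gain $d$ of its relay-phase subcarrier.

An *allocation* $(x,y,\gamma)\ge0$ specifies the source powers $x,y$ in the two phases and the squared relay factor $\gamma$. The relay then spends $q=\gamma(1+bx)$, and by [1, eq. (9)],

$$\mathrm{SNR}(x,y,\gamma)=ax+\frac{\left(\sqrt{bc\gamma x}+\sqrt{dy}\right)^2}{1+c\gamma}.\tag{1}$$

Let $R_\pi$ be the global maximum of $\sum_j\ln(1+\mathrm{SNR}_j)$ subject to $\sum_j(x_j+y_j)\le P_s$ and $\sum_jq_j\le P_r$. Let $\bar R_\pi$ be the corresponding supremum with *time sharing*: finitely many allocations are used in given fractions of the frames, and the budgets apply on average. It is finite, nondecreasing and concave in $(P_s,P_r)$.

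For sorted pairing, with ties broken arbitrarily, we write $R$ and $\bar R$. The sorted pairs have gains $(a_j,b_j,c_j,d_j)$ with

$$b_1\ge\dots\ge b_N,\qquad c_1\ge\dots\ge c_N.\tag{2}$$

Let $\mathbf A,\mathbf B,\mathbf C,\mathbf D$ be the diagonal matrices of these gains. In a *two-phase linear scheme*, the source sends $(\mathbf s_1,\mathbf s_2)\in\mathbb C^{2N}$ with any covariance $\mathbf Q$, and the relay applies any $\mathbf G\in\mathbb C^{N\times N}$. After the channel phases are absorbed into the signals and $\mathbf G$, the destination receives

$$\mathbf z_1=\mathbf A^{1/2}\mathbf s_1+\mathbf n_1,\qquad 
\mathbf z_2=\mathbf C^{1/2}\mathbf G(\mathbf B^{1/2}\mathbf s_1+\mathbf n_r)+\mathbf D^{1/2}\mathbf s_2+\mathbf n_2 .$$

Define

$$\mathbf H=\begin{bmatrix}\mathbf A^{1/2}&\mathbf 0\\ \mathbf C^{1/2}\mathbf G\mathbf B^{1/2}&\mathbf D^{1/2}\end{bmatrix},\qquad
\begin{aligned}\boldsymbol\Sigma&=\mathrm{diag}(\mathbf I,\ \mathbf I+\mathbf C^{1/2}\mathbf G\mathbf G^H\mathbf C^{1/2}),\\
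\boldsymbol\Pi&=\mathrm{diag}(\mathbf I+\mathbf B^{1/2}\mathbf G^H\mathbf G\mathbf B^{1/2},\ \mathbf I).\end{aligned}$$

Gaussian inputs are optimal and give the rate

$$\mathcal I=\ln\det(\mathbf I+\boldsymbol\Sigma^{-1}\mathbf H\mathbf Q\mathbf H^H).$$

The source spends $p_s=\operatorname{tr}\mathbf Q$. The relay spends $p_r=\operatorname{tr}[\mathbf G(\mathbf I+\mathbf B^{1/2}\mathbf Q_{11}\mathbf B^{1/2})\mathbf G^H]$, where $\mathbf Q_{11}$ is the covariance of $\mathbf s_1$. Hence

$$p_s+p_r=\operatorname{tr}(\boldsymbol\Pi\mathbf Q)+\|\mathbf G\|_F^2.\tag{3}$$

Joint processing of $m$ frames is covered by the same model, with each pair listed $m$ times and budgets $mP_s,mP_r$. We impose no causality between frames. Let $R_{\rm lin}$ be the supremum of $\mathcal I/m$ over all $m$ and all feasible $\mathbf Q,\mathbf G$. Every dual-phase scheme is linear, so $R_\pi\le R_{\rm lin}$. The problem is to find the largest possible ratio $R_{\rm lin}/\bar R$.

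## III. PROPERTIES OF A SINGLE PAIR

### A. Merging Allocations

Several allocations on one pair can be combined without losing total SNR.

**Lemma 1:** Given finitely many allocations $(x_i,y_i,\gamma_i)$ on one pair, let $x=\sum_i x_i$ and $y=\sum_i y_i$. There is a $\gamma\ge0$ such that

$$\mathrm{SNR}(x,y,\gamma)\ge\sum_i\mathrm{SNR}(x_i,y_i,\gamma_i),\qquad \gamma\le\max_i\gamma_i,\qquad \gamma x\le\sum_i\gamma_ix_i .$$

In particular, the relay power is at most the sum of the original relay powers.

The proof is given in Appendix A.

### B. Weak and Strong Pairs

Charge one nat for each unit of power; other prices will be handled by rescaling. A scalar channel of power gain $t$ then earns the profit

$$v(t)=\max_{p\ge0}\,[\ln(1+tp)-p]=\begin{cases}0,&t\le1,\\ \ln t-1+1/t,&t>1.\end{cases}$$

This function increases strictly from $0$ to $\infty$ on $[1,\infty)$. A pair earns

$$V=\sup_{x,y,\gamma\ge0}\left[\ln(1+\mathrm{SNR})-x-y-\gamma(1+bx)\right].\tag{4}$$

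Let $W$ be the value of (4) when $a=d=0$, which is the profit of the relay path alone. Clearly $V\ge\max\{v(a),v(d),W\}$. We call a pair *weak* if $V\le v(2)$, and *strong* otherwise.

**Lemma 2:** For a weak pair, at least one of $v(a)$, $v(d)$ and $W$ is zero. Consequently,

$$v(a)+v(d)+W\le2V.\tag{5}$$

**Lemma 3:** If $t\ge2$ and $V\le v(t)$, then $a\le t$, $d\le t$, and

$$\sqrt{\frac{2t-a}{b}}+\sqrt{\frac tc}\ge1,\qquad \sqrt{\frac tb}+\sqrt{\frac{2t-d}{c}}\ge1.\tag{6}$$

Both proofs are given in Appendix B. The ranges of the two lemmas meet at $t=2$, and this is what yields the sharp constant.

## IV. UPPER BOUND FOR A GENERAL LINEAR RELAY

Fix $\mathbf G$. Let $\lambda_i$ be the squared singular values of $\mathbf M=\boldsymbol\Sigma^{-1/2}\mathbf H\boldsymbol\Pi^{-1/2}$, and let $n(t)$ be the number of them that exceed $2t$. By (3) and water-filling over $\boldsymbol\Pi^{1/2}\mathbf Q\boldsymbol\Pi^{1/2}$,

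$$\mathcal I-2(p_s+p_r)\le\sum_iv(\lambda_i/2)-2\|\mathbf G\|_F^2=\int_1^\infty n(t)v'(t)\,dt-2\|\mathbf G\|_F^2.\tag{7}$$

### A. A Subsystem Without Direct Link

For $\mathcal K\subseteq\{1,\dots,N\}$, let $\mathbf G_{\mathcal K}$ be the corresponding principal submatrix of $\mathbf G$. Consider the system formed by the pairs in $\mathcal K$, with no direct link and with relay matrix $\mathbf G_0=\sqrt2\,\mathbf G_{\mathcal K}$. With $\mathbf B,\mathbf C$ restricted to $\mathcal K$, its normalized channel is

$$\mathbf M_0=(\mathbf I+\mathbf C^{1/2}\mathbf G_0\mathbf G_0^H\mathbf C^{1/2})^{-1/2}\,\mathbf C^{1/2}\mathbf G_0\mathbf B^{1/2}\,(\mathbf I+\mathbf B^{1/2}\mathbf G_0^H\mathbf G_0\mathbf B^{1/2})^{-1/2}.$$

Let $n_{\mathcal K}(t)$ count the squared singular values of $\mathbf M_0$ that exceed $t$.

**Lemma 4:** For every $\mathcal K$,

$$\int_1^\infty n_{\mathcal K}(t)v'(t)\,dt\le 2\|\mathbf G\|_F^2+\sum_{j\in\mathcal K}W_j .$$

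This follows from the known optimality of sorted diagonal relaying without a direct link [3], [4]. Appendix C includes a proof for completeness.

### B. Counting the Singular Values

**Proposition 1:** The count $n(t)$ has the following two bounds.

1) For $t\ge2$,
$$n(t)\le2\,\#\{j:V_j>v(t)\}.\tag{8}$$

2) For $t\ge1$ and every $\mathcal K$,
$$n(t)\le2(N-|\mathcal K|)+\#\{j\in\mathcal K:a_j>t\}+\#\{j\in\mathcal K:d_j>t\}+n_{\mathcal K}(t).\tag{9}$$

The proof is given in Appendix D.

Let $\mathcal K$ be the set of weak pairs. In (7), use (9) for $1\le t<2$ and (8) for $t\ge2$. Lemma 4 cancels the term $2\|\mathbf G\|_F^2$ and leaves

$$\mathcal I-2(p_s+p_r)\le2(N-|\mathcal K|)v(2)+\sum_{j\in\mathcal K}\left[v(a_j)+v(d_j)+W_j\right]+2\sum_{j\notin\mathcal K}\left[V_j-v(2)\right].$$

Applying (5) proves the central inequality of this paper.

**Proposition 2:** For all positive gains satisfying (2), and all $\mathbf Q$ and $\mathbf G$,

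$$\mathcal I-2(p_s+p_r)\le2\sum_{j=1}^NV_j .$$

## V. OVERALL GUARANTEE AND OPTIMALITY ANALYSIS

### A. Comparison With All Linear Schemes

**Theorem 1 (Factor Two Against Linear Relaying):** For every $N$, all gains and all budgets,

$$R_{\rm lin}\le2\bar R\le2R+1.$$

For any fixed gains and $P_r$, the ratio $R_{\rm lin}/\bar R$ tends to $2$ as $P_s\to\infty$.

The proof is given in Appendix E. It does not use the fact that $(d_j)$ is a permutation of $(a_j)$. The theorem therefore also holds when the direct link changes between the phases.

### B. Comparison With All Pairings

Against other pairings, neither time sharing nor an additive term is needed, and the rate can be replaced by any concave utility.

**Theorem 2 (Factor Two Against Pairings):** Let $U$ be concave and nondecreasing on $[0,\infty)$, with $U(0)=0$. For any pairing and allocations, there are allocations for sorted pairing that use no more source power, use no more relay power, and achieve at least half the value of $\sum_jU(\mathrm{SNR}_j)$. In particular, $R\ge\frac12\max_\pi R_\pi$.

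The proof is given in Appendix F. With $U=f(0)-f$, the theorem covers the cost $J_2$ of [1] whenever all subcarriers use the same function $f$ and $f(0)$ is finite.

Sorted pairing ignores the direct link, so one might expect a better-informed rule to have a better guarantee. We consider two classes of deterministic rules.

- A *separated rule* chooses the pairing from all $3N$ gains in any manner, but without knowing the budgets.
- A *sorting rule* chooses two total orders on gain triples, which may depend on $N,P_s,P_r$. It lists the subcarriers in each order and pairs equal positions.

Sorted pairing belongs to both classes. By Theorem 2 and the next result, it is worst-case optimal in both.

**Theorem 3 (Lower Bound for Pairing Rules):** For every separated rule or sorting rule and every $\epsilon>0$, there is an instance on which the chosen pairing $\pi$ satisfies

$$\bar R_\pi\le\left(\tfrac12+\epsilon\right)\max_{\pi'}R_{\pi'} .$$

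The proof is given in Appendix G. Thus the separation principle of [2] fails for dual-phase relaying with a direct link, by a worst-case factor of exactly two.

### C. The Value of the Second Source Transmission

Let $\bar R^{\,0}$ be the time-shared rate of sorted pairing when the source is silent in the relay phase, that is, when all $y_j=0$.

**Theorem 4 (Factor Three for a Silent Source):** For every instance, $R_{\rm lin}\le3\bar R^{\,0}$. The constant $3$ cannot be reduced, even for $N=3$ and with $\max_\pi R_\pi$ in place of $R_{\rm lin}$.

The proof is given in Appendix H. The freedom introduced in [1] therefore raises the guaranteed fraction of $R_{\rm lin}$ from exactly $1/3$ to exactly $1/2$.

## VI. IMPLEMENTATION ISSUES AND EXAMPLES

### A. Implementation Issues

- **Power Allocation:** The guarantees concern globally optimal allocations, which the alternating algorithm of [1] need not find. For $\bar R$, dual decomposition [10] involves two multipliers. Each evaluation of the dual function takes one scalar maximization per pair, by (12) below.
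- **Time Sharing:** In the unit of [1], the additive term in Theorem 1 is $1/(2N\ln2)$. For the $N=300$ subcarriers simulated there, this is less than $0.0025$ bits/s/Hz.

### B. Examples

From (1), the Cauchy–Schwarz inequality and $\gamma bx\le q$, we obtain

$$\mathrm{SNR}\le(a+b)x+dy,\tag{10}$$

$$\mathrm{SNR}\le ax+\left(\sqrt{cq}+\sqrt{dy}\right)^2.\tag{11}$$

Both right sides are concave in $(x,y,q)$. By Jensen's inequality, the resulting rate bounds remain valid under time sharing when evaluated at the average powers. Both examples below have $N=2$ and $P_s=P_r=1$.

*The factor two also occurs at low SNR.* Take the gain triples $(\epsilon^2,1/\epsilon,\epsilon+\epsilon^2)$ and $(\epsilon,\epsilon^2,\epsilon)$, with $\epsilon\to0$. Sorted pairing pairs each subcarrier with itself. Applying (11) to the first pair and (10) to the second gives $\bar R\le(2+o(1))\epsilon$. Now send one symbol on subcarrier 1 in the source phase and on subcarrier 2 in the relay phase, with $x=\sqrt\epsilon$, $y=1-\sqrt\epsilon$ and $q=1$. Then $\gamma bx\to1$, and the rate is $(4+o(1))\epsilon$.

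*There is no such guarantee for the max-min cost $J_1$ of [1].* Take the triples $(L,L,L)$ and $(1,1,1)$, with $L\to\infty$. Under sorted pairing the smaller SNR is at most $2$, by (10). Under the other pairing, each symbol can use the direct gain $L$ in one phase and obtain SNR $L/2$.

## VII. CONCLUSION

With two equal phases, no linear scheme can more than double the optimal time-shared rate of dual-phase relaying with sorted pairing. The constant is sharp, no deterministic separated or sorting rule improves it, and it becomes three if the source is silent in the relay phase. Nonlinear relays and unequal phase lengths are not covered. We also leave open whether $R_{\rm lin}\le2R$ holds without the additive term.

## APPENDIX

### A. Proof of Lemma 1

If all $x_i$ vanish, take $\gamma=0$. Otherwise, it suffices to treat strictly positive $x_i,y_i,\gamma_i$. The general case follows by taking a limit, since $\gamma$ stays bounded.

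Put $s_i=bx_i$, $u_i=dy_i$ and $\rho_i=c\gamma_is_i$. The second term of (1) is

$$K_i=\frac{(\sqrt{\rho_i}+\sqrt{u_i})^2}{1+\rho_i/s_i}.$$

Define $m_i=K_i^2/(\sqrt{\rho_i}+\sqrt{u_i})^2$, $\alpha_i=\sqrt{m_i\rho_i}$ and $\beta_i=\sqrt{m_iu_i}$. Then

$$\alpha_i+\beta_i=K_i=m_i+\alpha_i^2/s_i .$$

Let a symbol without an index denote the sum over $i$. The Cauchy–Schwarz inequality gives $\alpha^2\le m\rho$, $\beta^2\le mu$ and $m+\alpha^2/s\le K$.

Choose the new relay gain as $\gamma=\alpha^2/(mcs)$. Then $\gamma\le\rho/(cs)=\sum_i\gamma_ix_i/x$, which gives both bounds on $\gamma$. The second term of (1) becomes

$$\frac{(\alpha+\sqrt{mu})^2}{m+\alpha^2/s}\ge\frac{(\alpha+\beta)^2}{K}=K.$$

The first term of (1) is additive. ∎

### B. Proofs of Lemmas 2 and 3

For fixed $\gamma$, put $\boldsymbol\xi=(\sqrt{(1+b\gamma)x},\sqrt y)^T$. The total power is $\|\boldsymbol\xi\|^2+\gamma$, and $\mathrm{SNR}=\|\mathbf T_\gamma\boldsymbol\xi\|^2$, where

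$$\mathbf T_\gamma=\begin{bmatrix}\sqrt{a/(1+b\gamma)}&0\\ \sqrt{\ell(\gamma)}&\sqrt{d/(1+c\gamma)}\end{bmatrix},\qquad \ell(\gamma)=\frac{bc\gamma}{(1+b\gamma)(1+c\gamma)} .$$

The spectral norm of a nonnegative matrix is attained at a nonnegative vector. Hence

$$V=\sup_{\gamma\ge0}\left[v(\|\mathbf T_\gamma\|^2)-\gamma\right],\qquad W=\sup_{\gamma\ge0}\left[v(\ell(\gamma))-\gamma\right].\tag{12}$$

The squared singular values of $\mathbf T_\gamma$ are the roots of

$$\left(\lambda-\frac a{1+b\gamma}\right)\left(\lambda-\frac d{1+c\gamma}\right)=\lambda\,\ell(\gamma).\tag{13}$$

So $V$ is unchanged when $(a,b)$ and $(d,c)$ are exchanged. This is an instance of the reciprocity of amplify-and-forward relaying; compare [11].

*Proof of Lemma 2:* Suppose that $a>1$, $d>1$ and $W>0$. We show that $V>v(2)$.

By (12), there is a $\gamma$ such that $\ell=\ell(\gamma)$ satisfies $\gamma<v(\ell)$. Thus $\ell>1$. The definition of $\ell(\gamma)$ also gives $\gamma<1/\ell$.

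Put $\lambda=\ell+1$ and $\gamma'=\gamma\ell/\lambda$. Then

$$\lambda-\frac1{1+b\gamma'}=\frac{\ell(1+b\gamma)}{1+b\gamma'},$$

and likewise with $c$ in place of $b$. The product of these two expressions is $\lambda\,\ell(\gamma')$. Thus $\lambda$ solves (13) at $\gamma'$ when $a=d=1$. The norm of a nonnegative matrix is monotone in its entries, so

$$V\ge v(\ell+1)-\frac{\gamma\ell}{\ell+1}.$$

If $\ell\ge e$, then $\gamma<1/\ell$ gives

$$V>\ln(\ell+1)-1\ge\ln(e+1)-1>\ln2-\tfrac12=v(2).$$

If $1<\ell<e$, then $\gamma<v(\ell)$ gives

$$V>h(\ell)\triangleq\ln(\ell+1)-\frac{1+\ell\ln\ell}{\ell+1}.$$

Here $h(1)=v(2)$, and $h'(\ell)=(1-\ln\ell)/(\ell+1)^2>0$ on $(1,e)$. Again $V>v(2)$.

For a weak pair, then, one of the three profits vanishes, and each of the other two is at most $V$. ∎

*Proof of Lemma 3:* Since $v(a),v(d)\le V\le v(t)$, we have $a,d\le t$. By symmetry, it is enough to prove the first inequality in (6). Put

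$$\alpha=\sqrt{(2t-a)/b},\qquad\beta=\sqrt{t/c},\qquad\theta=a/t\in(0,1],$$

and suppose that $\alpha+\beta<1$.

For $\sigma\ge1-\theta$, take $y=0$ and choose $x$ and $q$ so that

$$s\triangleq bx=\sigma+(\sigma+1)\frac\beta\alpha,\qquad r\triangleq cq=\sigma+\sigma\frac\alpha\beta .$$

Then $(s-\sigma)(r-\sigma)=\sigma(\sigma+1)$, which means that $sr/(1+s+r)=\sigma$. Hence $\mathrm{SNR}=ax+\sigma$.

Let $\kappa=(1-\theta)/(2-\theta)$. The condition $\sigma\ge1-\theta$ is equivalent to $\kappa(\sigma+1)\le\sigma$. Therefore

$$(t-a)x+tq=\kappa\left[\alpha^2\sigma+\alpha\beta(\sigma+1)\right]+(\beta^2+\alpha\beta)\sigma\le(\alpha+\beta)^2\sigma.\tag{14}$$

At $\sigma=1-\theta$, we have $ax=\theta(\kappa\alpha^2+\alpha\beta)<\theta$, so $\mathrm{SNR}<1\le t-1$. By continuity, some $\sigma>1-\theta$ gives $\mathrm{SNR}=t-1$. This $\sigma$ is positive, so (14) yields $t(x+q)<ax+\sigma=t-1$. It follows that

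$$V>\ln t-\frac{t-1}{t}=v(t),$$

a contradiction. ∎

### C. Proof of Lemma 4

We use two standard inequalities. If $\mathbf X,\mathbf Y\succeq0$ are $k\times k$ with decreasingly ordered eigenvalues $\xi_i,\eta_i$, then

$$\det(\mathbf X+\mathbf Y)\ge\prod_i(\xi_i+\eta_i),\qquad \operatorname{tr}(\mathbf X\mathbf Y)\ge\sum_i\xi_i\eta_{k+1-i}.$$

The first is due to Fiedler [12]. For the second, see [13, Ch. 9].

Renumber $\mathcal K$, preserving its order. For a source covariance $\mathbf Q_0$ in the subsystem, put

$$\mathbf Z=\mathbf I+\mathbf B^{1/2}\mathbf Q_0\mathbf B^{1/2},\qquad \mathbf E=\mathbf Z^{1/2}\mathbf G_0^H\mathbf C\mathbf G_0\mathbf Z^{1/2}.$$

Let their decreasingly ordered eigenvalues be $1+s_i$ and $r_i$. The rate of the subsystem is

$$\ln\frac{\det(\mathbf I+\mathbf E)\det\mathbf Z}{\det(\mathbf Z+\mathbf E)}\le\sum_i\ln\left(1+\frac{s_ir_i}{1+s_i+r_i}\right).$$

By (2), its source and relay powers satisfy

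$$\operatorname{tr}[\mathbf B^{-1}(\mathbf Z-\mathbf I)]\ge\sum_i\frac{s_i}{b_i},\qquad \operatorname{tr}[\mathbf C^{-1}\cdot\mathbf C^{1/2}\mathbf G_0\mathbf Z\mathbf G_0^H\mathbf C^{1/2}]\ge\sum_i\frac{r_i}{c_i}.$$

Pair $i$ without its direct link has SNR $s_ir_i/(1+s_i+r_i)$ at $x=s_i/b_i$ and $q=r_i/c_i$. So the rate minus the total power is at most $\sum_{j\in\mathcal K}W_j$.

By water-filling, the maximum of this difference over $\mathbf Q_0$ is $\int_1^\infty n_{\mathcal K}(t)v'(t)\,dt-\|\mathbf G_0\|_F^2$. Finally, $\|\mathbf G_0\|_F^2\le2\|\mathbf G\|_F^2$. ∎

### D. Proof of Proposition 1

We begin with a criterion used in both parts. Let $\mathcal F,\mathcal W$ be subspaces of $\mathbb C^N$. Assume that the vectors in $\mathcal F$ vanish wherever $a_j>t$, and that those in $\mathcal W$ vanish wherever $d_j>t$. For $\mathbf f_1\in\mathcal F$ and $\mathbf w_2\in\mathcal W$, put $\boldsymbol\phi=\mathbf B^{1/2}\mathbf f_1$ and $\boldsymbol\omega=\mathbf C^{1/2}\mathbf w_2$. Define the nonnegative quantities

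$$X=\mathbf w_2^H\left(\mathbf I-\frac{\mathbf D}{2t}\right)\mathbf w_2+\|\mathbf G^H\boldsymbol\omega\|^2,\qquad Y=\mathbf f_1^H\left(\mathbf I-\frac{\mathbf A}{2t}\right)\mathbf f_1+\|\mathbf G\boldsymbol\phi\|^2 .$$

We claim that $n(t)\le\operatorname{codim}\mathcal F+\operatorname{codim}\mathcal W$ whenever

$$|\boldsymbol\omega^H\mathbf G\boldsymbol\phi|^2\le2tXY\quad\text{for all }\mathbf f_1\in\mathcal F,\ \mathbf w_2\in\mathcal W.\tag{15}$$

Indeed, let $\mathbf f=(\mathbf f_1,\mathbf f_2)$ and $\mathbf w=(\mathbf w_1,\mathbf w_2)$, with $\mathbf f_2,\mathbf w_1$ arbitrary. By (15) and the Cauchy–Schwarz inequality,

$$\frac{|\mathbf w^H\mathbf H\mathbf f|}{\sqrt{2t}}\le\|\mathbf w_1\|\frac{\|\mathbf A^{1/2}\mathbf f_1\|}{\sqrt{2t}}+\sqrt X\sqrt Y+\frac{\|\mathbf D^{1/2}\mathbf w_2\|}{\sqrt{2t}}\|\mathbf f_2\|\le\sqrt{\mathbf w^H\boldsymbol\Sigma\mathbf w}\,\sqrt{\mathbf f^H\boldsymbol\Pi\mathbf f}.$$

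Let $\mathbf P$ and $\mathbf P'$ be the orthogonal projections onto $\boldsymbol\Sigma^{1/2}(\mathbb C^N\times\mathcal W)$ and $\boldsymbol\Pi^{1/2}(\mathcal F\times\mathbb C^N)$. We have shown that $\|\mathbf P\mathbf M\mathbf P'\|^2\le2t$. The matrix

$$\mathbf M-\mathbf P\mathbf M\mathbf P'=(\mathbf I-\mathbf P)\mathbf M+\mathbf P\mathbf M(\mathbf I-\mathbf P')$$

has rank at most the sum of the two codimensions. On its kernel, $\mathbf M$ has squared norm at most $2t$. The claim follows from the min-max principle.

*Part 1).* Let $\mathcal S=\{j:V_j\le v(t)\}$. If $\mathcal S$ is empty, (8) is trivial. Otherwise let $\mathcal F=\mathcal W$ consist of the vectors supported on $\mathcal S$. By Lemma 3, $a_j,d_j\le t$ on $\mathcal S$. Put

$$u=\min_{k\in\mathcal S}\frac{2t-a_k}{b_k},\qquad u'=\min_{l\in\mathcal S}\frac{2t-d_l}{c_l},$$

and let $k,l$ attain these minima.

If $k\le l$, then $c_l\le c_k$ and $d_l\le t$, so $u'\ge t/c_k$. The first inequality in (6), for pair $k$, gives $\sqrt u+\sqrt{u'}\ge1$. If $l<k$, then $u\ge t/b_l$, and the second inequality for pair $l$ gives the same conclusion.

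Now $2tY\ge u\|\boldsymbol\phi\|^2+2t\|\mathbf G\boldsymbol\phi\|^2$ and $2tX\ge2t\|\mathbf G^H\boldsymbol\omega\|^2+u'\|\boldsymbol\omega\|^2$. The Cauchy–Schwarz inequality yields

$$\sqrt{2tXY}\ge\sqrt u\,\|\boldsymbol\phi\|\|\mathbf G^H\boldsymbol\omega\|+\sqrt{u'}\,\|\mathbf G\boldsymbol\phi\|\|\boldsymbol\omega\|\ge(\sqrt u+\sqrt{u'})\,|\boldsymbol\omega^H\mathbf G\boldsymbol\phi|.$$

This proves (15), and hence (8).

*Part 2).* By the definition of $n_{\mathcal K}(t)$, there is a subspace $\mathcal F_0\subseteq\mathbb C^{\mathcal K}$ of codimension $n_{\mathcal K}(t)$ such that

$$|\boldsymbol\omega^H\mathbf G_0\boldsymbol\phi|^2\le t\left(\|\mathbf w_2\|^2+\|\mathbf G_0^H\boldsymbol\omega\|^2\right)\left(\|\mathbf f_1\|^2+\|\mathbf G_0\boldsymbol\phi\|^2\right)\tag{16}$$

for all $\mathbf f_1\in\mathcal F_0$ and $\mathbf w_2\in\mathbb C^{\mathcal K}$.

Embed $\mathbb C^{\mathcal K}$ in $\mathbb C^N$. Let $\mathcal F$ consist of the vectors in $\mathcal F_0$ that vanish wherever $a_j>t$. Let $\mathcal W$ consist of the vectors in $\mathbb C^{\mathcal K}$ that vanish wherever $d_j>t$.

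On these subspaces, the two factors in parentheses in (16) are at most $2X$ and $2Y$. The left side equals $2|\boldsymbol\omega^H\mathbf G\boldsymbol\phi|^2$. Thus (15) holds, and counting codimensions gives (9). ∎

### E. Proof of Theorem 1

*The bound $R_{\rm lin}\le2\bar R$.* For $\mu,\nu>0$, let $V_j(\mu,\nu)$ be the profit (4) with source power priced at $\mu$ and relay power at $\nu$. Rescale the gains to $(a/\mu,b/\mu,c/\nu,d/\mu)$, and the matrices to $\mu\mathbf Q$ and $\sqrt\nu\,\mathbf G$. This preserves (2) and the rate, and multiplies the two powers by $\mu$ and $\nu$. Proposition 2, applied to $m$ copies of every pair and divided by $m$, gives

$$R_{\rm lin}\le2\Big[\sum_jV_j(\mu,\nu)+\mu P_s+\nu P_r\Big].\tag{17}$$

The concave nondecreasing function $\bar R$ has a supergradient $(\mu_0,\nu_0)\ge0$ at $(P_s,P_r)$. Any allocations with total powers $p_s,p_r$ therefore have rate at most $\bar R+\mu_0(p_s-P_s)+\nu_0(p_r-P_r)$. Hence, for every $\epsilon>0$,

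$$\sum_jV_j(\mu_0+\epsilon,\nu_0+\epsilon)\le\bar R-\mu_0P_s-\nu_0P_r .$$

Substitute this in (17) and let $\epsilon\to0$.

*The bound $\bar R\le R+\frac12$.* We use the standard Shapley–Folkman argument [14]. Given a time-sharing schedule, let each pair choose its own weights on its finitely many allocations. Maximizing the rate is a linear program with $N$ equalities and two power inequalities. An optimal vertex has at most $N+2$ positive weights, so at most two pairs use more than one allocation. It suffices to remove time sharing from one pair at a loss of at most $1/4$.

Suppose that the pair uses $(x_i,y_i,\gamma_i)$ with weights $\tau_i$. Apply Lemma 1 to $(\tau_ix_i,\tau_iy_i,\gamma_i)$. The resulting $(x,y,\gamma)$ has the average source power and at least the average SNR, hence at least the average rate. Also, $\gamma bx$ is at most the average relay power.

Put $s=bx$ and $r=c\gamma s$, and replace $\gamma$ by $\gamma s/(1+s)$. The relay power becomes $\gamma bx$, which is feasible. If $s=0$, no rate is lost. Otherwise write $\mathrm{SNR}=ax+z^2$, where before the replacement

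$$z=\sqrt{\frac{sr}{s+r}}+\sqrt{\frac{dy}{1+c\gamma}} .$$

The second term does not decrease, and the first becomes $\sqrt{sr/(1+s+r)}$. With $\sigma=s+r$, the drop in $z$ is at most

$$\frac{\sqrt\sigma}{2}\left(1-\sqrt{\frac{\sigma}{1+\sigma}}\right)\le\frac{\sqrt\sigma}{2(1+\sigma)}\le\frac14 .$$

The derivative of $\ln(1+ax+z^2)$ in $z\ge0$ lies in $[0,1]$. So the rate drops by at most $1/4$.

*Tightness.* By (10), $\bar R\le N\ln P_s+O(1)$ as $P_s\to\infty$. Taking $\mathbf G=\mathbf 0$ and $\mathbf Q=\frac{P_s}{2N}\mathbf I$ gives $R_{\rm lin}\ge2N\ln P_s-O(1)$. ∎

### F. Proof of Theorem 2

Label the subcarriers of each phase by their ranks in (2). Consider a pair $(k,l)$ of the given pairing, with allocation $(x,y,\gamma)$. Put $s=b_kx$, $u=d_ly$ and $g=c_l\gamma$. Its relay power is $g(1+s)/c_l$, and its SNR is

$$S=a_kx+\frac{(\sqrt{gs}+\sqrt u)^2}{1+g}.$$

We replace it by one allocation on sorted pair $k$, with SNR $S'$, and one on sorted pair $l$, with SNR $S''$.

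1) If $k\le l$, use $(x,0,g/c_k)$ and $(0,y,0)$. Then $S'=a_kx+gs/(1+g)$ and $S''=u$. No extra power is needed, because $c_k\ge c_l$.

2) If $l<k$, use $(x/2,0,0)$ and $(s/(2b_l),\,y/2,\,\gamma)$. Then $S'+S''\ge S/2$. No extra power is needed, because $b_l\ge b_k$.

In both cases $S\le2S'+2S''$. Since $U$ is nondecreasing and subadditive, $U(S)\le U(2S')+U(2S'')$.

Each sorted pair receives exactly two allocations, with SNRs $S_1$ and $S_2$, say. Lemma 1 merges them without extra power into one with SNR at least $S_1+S_2$. Concavity gives $U(2S_1)+U(2S_2)\le2U(S_1+S_2)$. Summing over the sorted pairs proves the theorem. ∎

### G. Proof of Theorem 3

Let $L\to\infty$ through the integers, and put $M=\ln L$. Call a subcarrier *good* if its gain triple is $(L,ML,ML)$, and *poor* if it is $(1,1,1)$. Call a pairing *matched* if every pair joins equal types, and *crossed* if every pair joins different types. By (10) and (11),

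$$\mathrm{SNR}\le\begin{cases}(L+ML)(x+y),&\text{both subcarriers good},\\ 2(x+y),&\text{both poor},\\ L(x+y+q),&\text{one of each}.\end{cases}$$

*Instance I* has one good subcarrier, $N-1\ge1$ poor ones, and $P_s=P_r=1$. A matched pairing has

$$\bar R_\pi\le\ln(1+L+ML)+2=(1+o(1))\ln L.$$

If the good subcarrier is instead exchanged with a poor one, two symbols can use its direct link, one in each phase. This gives rate at least $2\ln(1+L/2)$. A matched pairing thus achieves at most a fraction $1/2+o(1)$ of the best rate.

*Instance II* has $m$ good subcarriers, $m$ poor ones, and $P_s=P_r=m/L$. A crossed pairing has $\bar R_\pi\le L(P_s+P_r)=2m$. A matched pairing with $x=q=1/L$ on each good pair has rate at least

$$m\ln\left(1+\frac{M^2}{1+2M}\right).$$

A crossed pairing thus achieves a fraction $o(1)$ of the best rate, uniformly in $m$.

For a separated rule, take $N=2$ and $m=1$. The two instances have the same gains, so the rule chooses the same pairing for both. That pairing is matched or crossed, and it fails on Instance I or II, respectively.

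For a sorting rule, take $N=2L$ and $m=L$. The two instances have the same $N$ and the same budgets, so the rule uses the same two orders. If the orders rank the good and poor triples alike, the pairing is matched on Instance I. Otherwise it is crossed on Instance II. ∎

### H. Proof of Theorem 4

Let $V_j^0$ be the profit (4) under the restriction $y=0$. Then $V_j^0\ge\max\{v(a_j),W_j\}$. In (7), use (9) with $\mathcal K=\{1,\dots,N\}$ for all $t\ge1$. Since $(d_j)$ is a permutation of $(a_j)$, Lemma 4 gives

$$\mathcal I-2(p_s+p_r)\le\sum_j\left[v(a_j)+v(d_j)+W_j\right]\le3\sum_jV_j^0 .$$

In particular, $\mathcal I\le3\big[\sum_jV_j^0+p_s+p_r\big]$. The rescaling and supergradient argument of Appendix E now yields $R_{\rm lin}\le3\bar R^{\,0}$.

For tightness, take the triples $(L,2L,1)$, $(1,L,L)$ and $(1,1,1)$, with $P_s=P_r=1$ and $L\to\infty$. Sorted pairing joins subcarrier 1 in the source phase to subcarrier 2 in the relay phase. Its other two pairs have $a=c=1$. With $y=0$, (10) and (11) give

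$$\bar R^{\,0}\le\ln(1+3L)+2.$$

Now use the pairing $1\to3$, $2\to2$, $3\to1$, with source power $1/3$ for each symbol. Send the first symbol directly in the source phase, the second through the relay at full relay power, and the third directly in the relay phase. All three SNRs are of order $L$, so the rate is at least $3\ln L-O(1)$. ∎
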